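\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\eps}{\epsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
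\renewcommand{\Im}{\operatorname{Im}}

\title[Monodromy Of Perturbed Unitary Matrices]{Monodromy Of Perturbed Unitary Matrices\\ And The Emergence Of A Giant Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the rank-one perturbation $U(I_N-(1-t)vv^*)$ of a unitarily invariant unitary matrix that is either Haar-distributed or has independent uniform eigenvalues. When $t$ goes once around the circle $|t|=\tau$, the eigenvalues are permuted. We show that this permutation has two thresholds. It ceases to be the identity at the scale $(N\log N)^{-1/2}$, where the exceptional points converge to a Poisson process. A giant cycle, which contains the outlier, emerges at the scale $N^{-1/2}$. For $N^{-1/2}\ll\tau\ll1$ its length is asymptotic to $\kappa N\tau^2$ in the Haar case and to half of this in the other, while all remaining cycles have length $(N\tau^2)^{o(1)}$. At the critical scale, the cycles of length at least three are described by a Gaussian analytic function.
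\end{abstract}
\maketitle

\section*{Introduction}

Let $U$ be an $N\times N$ random unitary matrix, $v$ a unit vector and $A(t)=I_N-(1-t)vv^*$. The contraction $UA(t)$ was proposed by Fyodorov \cite{Fyo} to model the resonances of a chaotic system with one open channel. Its spectrum reorganizes when $|t|$ is of order $N^{-1/2}$. For Haar-distributed $U$, Forrester and Ipsen \cite{ForIps} identified the limit of the spectrum of $UA(aN^{-1/2})$ as the set of solutions of $\phi(z)=a$, where $\phi$ is a Gaussian power series. The moduli of these solutions are analyzed in \cite{FKP}.

Dubach and Reker \cite{DubRek} let $t$ move along the real axis. They proved that one eigenvalue, the outlier, is strongly separated from the others when $|t|<N^{-1/2-\alpha}$, $\alpha>0$. Fares \cite{Fares} extended the theorem of Forrester and Ipsen to a model with independent eigenvalues, for which $a$ must be replaced by $a/\sqrt2$, and showed that in this model, as in the Haar case, strong separation fails at the scale $N^{-1/2}$.

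The parameter $a$ of \cite{Fares} is complex, although the limiting law only depends on $|a|$. For a given matrix, the phase does matter. Turning it sets the eigenvalues in motion, and after a full turn the spectrum is back in place up to a permutation. What does this permutation look like? In particular, does the outlier return to its starting point, and if not, with how many eigenvalues does it trade places? We answer these questions for the Haar model and for the model of \cite{Fares} with uniform eigenvalues. The scale $N^{-1/2}$ turns out to be the threshold for a giant cycle, and a second, earlier scale appears.

The deterministic picture is due to Ran and Wojtylak \cite{RanWoj}: when the coupling of a rank-one perturbation describes a circle, the eigenvalues travel along level curves of a rational function, and these curves merge at its critical points. For random pencils of full rank, the distribution of eigenvalue collisions is studied in \cite{ShaZar,GSZ,Sha}, and monodromy is explored numerically in \cite{GSZ,Vargas}. Our problem is also related to random polynomial lemniscates. A long component occurs there with positive probability in the Kac model \cite{LunRam}, and components are counted through critical values in \cite{GRS}. We know of no earlier result on the cycle lengths for the present model.

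\subsection*{Definitions and main results.}
We take $U=VDV^*$, where $V$ is Haar-distributed and $D$ is an independent diagonal unitary matrix, and we fix a unit vector $v$. All results are stated for the following two models.
\begin{itemize}
\item In the \textit{Haar model}, $U$ is Haar-distributed. We set $\sigma=1$.
\item In the \textit{i.i.d.\ model}, the entries of $D$ are independent and uniform on the unit circle. We set $\sigma=\sqrt2$.
\end{itemize}
We write $\D$ for the open unit disk, $\HH$ for the upper half-plane, and w.h.p.\ for ``with probability tending to one''.

A parameter $t\in\D$ is an \textit{exceptional point} if $UA(t)$ has a multiple eigenvalue. Counted as zeros of the discriminant, there are $N-1$ of them, denoted by $t_1,\ldots,t_{N-1}$. Given $\tau\in(0,1)$, almost surely none has modulus $\tau$. Following the eigenvalues of $UA(\tau\re^{\ri\alpha})$ from $\alpha=0$ to $\alpha=2\pi$ then defines a permutation $\Pi_N(\tau)$ of the spectrum of $UA(\tau)$. The \textit{outlier} is the eigenvalue reached by following the zero eigenvalue of $UA(0)$ along $[0,\tau]$. We denote by $L_N(\tau)$ the length of its cycle, and by $L_N'(\tau)$ the largest length of the other cycles. The radius $\tau$ may depend on $N$.

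Our first result locates the moment at which $\Pi_N$ becomes nontrivial.

\begin{theorem}\label{thm poisson}
The points $2\sigma^{-1}\sqrt{N\log N}\,t_j$ converge in law, for the vague topology, to a Poisson process on $\C$ of constant intensity $1/\pi$. If $\tau^2N\log N\to b\in[0,\infty]$, then
\begin{equation*}
\PP\big(\Pi_N(\tau)=\mathrm{id}\big)\xrightarrow[N\to\infty]{}\re^{-4b/\sigma^2}.
\end{equation*}
\end{theorem}

Thus the common radius of convergence of the eigenvalues, as power series in $t$, is smaller than the critical scale by a factor $\sqrt{\log N}$. The next theorem shows that these early collisions only create transpositions and leave the outlier alone. Let $\phi(z)=\sum_{k\geq1}c_kz^k$, where the $c_k$ are independent standard complex Gaussian variables.

\begin{theorem}\label{thm critical}
Assume that $\sqrt N\tau\to a\in[0,\infty)$.
\begin{enumerate}[label=\roman*)]
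\item If $a=0$, then w.h.p.\ $L_N(\tau)=1$ and $L'_N(\tau)\leq2$.
\item Let $a>0$. Almost surely, all connected components of $\{|\phi|<a/\sigma\}$ are relatively compact in $\D$, and finitely many contain three or more zeros of $\phi$. The numbers of zeros in the latter components are the limit in law of the list of cycle lengths of $\Pi_N(\tau)$ that are at least three. Jointly, $L_N(\tau)$ converges to the number of zeros in the component of the origin. The number of cycles of length two, divided by $\log N$, tends to $4a^2/\sigma^2$ in probability.
\end{enumerate}
\end{theorem}

Beyond the critical scale a second Gaussian function takes over. Let $\Phi$ be the Gaussian analytic function on $\HH$ with $\E[\Phi(w)\overline{\Phi(w')}]=\ri/(w-\overline{w'})$. Call a zero of $\Phi$ \textit{free} if its component in $\{|\Phi|<1\}$ is not relatively compact in $\HH$, and set
\begin{equation}\label{kappa}
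\kappa:=2\pi\,\E\,\#\{\text{free zeros }w\text{ with }0\leq\Re w<1\}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm giant}
We have $0<\kappa<\infty$. Moreover:
\begin{enumerate}[label=\roman*)]
\item If $\tau\to0$ and $N\tau^2\to\infty$, then
\begin{equation*}
\frac{L_N(\tau)}{N\tau^2}\xrightarrow[N\to\infty]{\PP}\frac{\kappa}{\sigma^2},
\end{equation*}
and for every $\eps>0$, w.h.p.\ $L'_N(\tau)\leq(N\tau^2)^\eps$.
\item If $\tau\in(0,1)$ is fixed, then $L_N(\tau)/N$ converges in probability to a constant $\vartheta(\tau)\in(0,1)$, which depends on the model, and w.h.p.\ $L'_N(\tau)\leq C_\tau\log N$. As $\tau\to0$, $\vartheta(\tau)\sim\kappa\tau^2/\sigma^2$.
\end{enumerate}
\end{theorem}

We have no closed form for $\kappa$ or $\vartheta$, and we do not claim that the bounds on $L'_N$ are sharp.

Here is the mechanism. The cycles correspond to the components of $\{|B|<\tau\}$ for a random Blaschke product $B$. At distance $d\geq1/N$ from the unit circle there are about $1/d$ hyperbolic unit disks, and on each of them $B$ is of order $(Nd)^{-1/2}$. When $N\tau^2d$ is small, such a disk carries a transposition with probability of order $N\tau^2d$. Each dyadic scale therefore contributes equally, which explains the logarithm in Theorem \ref{thm poisson}. For longer cycles the probability is $O((N\tau^2d)^{3/2})$, and the small scales become negligible. This bound is also needed, and proved, for $d\ll1/N$, where $B$ is far from Gaussian. The uniqueness of the giant cycle comes from a separate subharmonicity argument.

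\subsection*{Plan of the paper.}
Section \ref{sec det} contains the deterministic arguments, and Section \ref{sec local} the estimates on $B$. Theorems \ref{thm poisson}, \ref{thm critical} and \ref{thm giant} are proved in Sections \ref{sec poisson}, \ref{sec critical} and \ref{sec giant} respectively. Throughout, $N$ is large, and the positive constants $c,C$ may depend on parameters that are kept fixed.

\section{Cycles And Sublevel Sets}\label{sec det}

Let $\zeta_j=\re^{\ri\theta_j}$ be the eigenvalues of $U$, in exchangeable order. Since $V^*v$ is uniform on the sphere, we may write $|(V^*v)_j|^2=E_j/S$, where the $E_j$ are independent standard exponential variables, independent of the eigenvalues, and $S=\sum_jE_j$. Define
\begin{equation*}
G(z):=\sum_{j=1}^NE_j\frac{z}{\zeta_j-z},\qquad B(z):=\frac{G(z)}{S+G(z)}.
\end{equation*}
The function $S+2G=\sum_jE_j\frac{\zeta_j+z}{\zeta_j-z}$ has positive real part in $\D$. Hence
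\begin{equation}\label{BG}
|B|\leq2|G|/S,\qquad\text{and}\qquad|G|\leq2S|B|\ \text{ wherever }|B|\leq1/2.
\end{equation}
The link between rank-one perturbations and inner functions is classical \cite{Clark}. We need it in the following form.

\begin{lemma}\label{dictionary}
The function $B$ is a Blaschke product of degree $N$ with $B(0)=0$.
\begin{enumerate}[label=\roman*)]
\item For $t\in\D$, the eigenvalues of $UA(t)$ are the solutions of $B(z)=t$. The $t_j$ are the values of $B$ at its $N-1$ critical points in $\D$, which are also those of $G$.
\item If no $t_j$ has modulus $\tau$, the cycles of $\Pi_N(\tau)$ are in bijection with the components of $\{|B|<\tau\}$. The length of a cycle is the number of zeros of $B$ in its component, the outlier corresponds to the component of the origin, and
\begin{equation}\label{RH}
\#\{j:|t_j|<\tau\}=\sum_{\text{cycles}}(\text{length}-1).
\end{equation}
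\item Let $I$ be an arc of length $|I|\leq1$ containing $n$ eigenvalues of $U$. Then $B$ has at most $C(n+1)$ zeros $z\neq0$ with $z/|z|\in I$ and $1-|z|\leq|I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rational function $1+2G/S$ has degree $N$, has positive real part in $\D$ and is purely imaginary on the circle. Its Cayley transform $B$ is thus a Blaschke product of degree $N$, equal to $1$ exactly at the $\zeta_j$. As $v^*(U-z)^{-1}Uv=1/(1-B(z))$, the formula for a rank-one determinant gives
\begin{equation*}
\det(UA(t)-z)=\det(U-z)\,\frac{t-B(z)}{1-B(z)},
\end{equation*}
and i) follows.

In ii), the set $\{|B|=\tau\}$ consists of disjoint analytic Jordan curves, and by the maximum principle each bounds one component. If this component contains $k$ zeros, $B$ maps the curve onto $\{|t|=\tau\}$ as a $k$-fold covering. The $k$ eigenvalues on the curve are therefore permuted cyclically, and the Riemann--Hurwitz formula gives $k-1$ critical points inside. A continuous solution of $B(z)=t$ issued from the origin stays in the closure of the component of the origin while $|t|\leq\tau$.

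For iii), the derivative of $\arg B(\re^{\ri\theta})$ is the sum of the Poisson kernels of the zeros. Each zero under consideration contributes at least $c$ to its integral over $I$, and this integral is at most $2\pi(n+1)$.
\end{proof}

\begin{lemma}\label{stability}
Let $f_N\to f$ locally uniformly, where these functions are analytic on a domain and $f$ is nonconstant with no critical value of modulus $1$. Let $\Omega$ be a relatively compact component of $\{|f|<1\}$. Then $\overline\Omega$ has a relatively compact neighborhood which, for large $N$, contains one component of $\{|f_N|<1\}$ and meets no other. This component contains as many zeros of $f_N$ as $\Omega$ contains zeros of $f$.
\end{lemma}

\begin{proof}
For small $\eps>0$, the component $\Omega'\supset\overline\Omega$ of $\{|f|<1+\eps\}$ is relatively compact and contains no further zero. For large $N$ we have $|f_N|>1$ on $\partial\Omega'$. Each component of $\{|f_N|<1\}$ meeting $\Omega'$ thus lies in $\Omega'$ and contains a zero. By Hurwitz's theorem the zeros of $f_N$ in $\Omega'$ converge to those of $f$, which can be joined by a compact connected subset of $\Omega$. They eventually all belong to the same component.
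\end{proof}

The next lemma will show that a long cycle forces $B$ to be flat.

\begin{lemma}\label{flat}
Let $m\geq1$, let $f$ be analytic with $|f|\leq K$ on $\{|\xi|<1/4\}$, and assume that $r:=(\tau/K)^{1/m}\leq1/8$. Then either $|f|\leq C_m\tau$ on $\{|\xi|\leq r\}$, or $|f|>\tau$ on some circle $|\xi|=\rho\leq r$ that encloses fewer than $m$ zeros of $f$.
\end{lemma}

\begin{proof}
The Taylor polynomial $p$ of degree $m-1$ satisfies $|f-p|\leq2\cdot4^m\tau$ for $|\xi|\leq r$. We may assume $p\neq0$. Choose $\rho\in[r/2,r]$ at distance at least $r/(4m)$ from the moduli of its roots. Comparing linear factors gives
\begin{equation*}
\max_{|\xi|\leq r}|p|\leq(1+8m)^{m-1}\min_{|\xi|=\rho}|p|.
\end{equation*}
If the minimum exceeds $(2\cdot4^m+1)\tau$, Rouch\'e's theorem gives the second alternative. Otherwise the first one holds.
\end{proof}

To look at $B$ near the circle, we set for $x\in\R$ and $\eta>0$
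\begin{equation}\label{rescaled}
\Phi_x(w):=\tau^{-1}B\big(\re^{\ri(x+\eta w)}\big),\qquad w\in\HH.
\end{equation}
Assume that no $t_j$ has modulus $\tau$. The component of the origin lifts to the only unbounded component of $\{|\Phi_x|<1\}$. Every other component lifts to periodically repeated bounded copies of itself. The following lemma prevents these from being long.

\begin{lemma}\label{confinement}
There is an absolute constant $C_0\geq2$ with the following property. Let $H>0$ and suppose that
\begin{equation}\label{good}
|\Phi_x(w)|<\max\Big(\frac{H}{\Im w},\frac12\Big)\qquad\text{for all }w\in\HH\text{ with }|\Re w|\leq C_0H.
\end{equation}
Then every bounded component of $\{|\Phi_x|<1\}$ that meets $\{|\Re w|\leq H\}$ is contained in $\{|\Re w|<C_0H,\ \Im w<H\}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be such a component. It avoids the half-strip $\{|\Re w|\leq C_0H,\ \Im w\geq H\}$, which lies in the unbounded component. If the conclusion fails, $\Omega$ contains a simple arc that crosses one of the strips $\{H<\pm\Re w<C_0H\}$ of $\C$. Call this strip $\Sigma$, and let $R=(C_0-1)H/2$ be its half-width. The arc cuts $\Sigma$ into an upper part, which contains $\Sigma\cap\{\Im w\geq H\}$, and a lower part, which contains $\Sigma\cap\{\Im w\leq0\}$.

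Set $u=\log|\Phi_x|$ at the points of the upper part that are not in $\Omega$, and $u=0$ on the rest of $\Sigma$. This function vanishes near the arc. Near a point of $\partial\Omega$ in the upper part it equals $\log^+|\Phi_x|$, since distinct components have disjoint closures. So $u$ is subharmonic on $\Sigma$. It is bounded above by $\log\max(H/\Im w,1/2)$ on $\Sigma\cap\HH$. The mean value inequality on the circle of radius $R/2$ about the midpoint of $\Sigma\cap\R$ gives
\begin{equation*}
0\leq\int_0^\pi\log\max\Big(\frac{2H}{R\sin\alpha},\frac12\Big)\,d\alpha.
\end{equation*}
The integral tends to $-\pi\log2$ as $C_0\to\infty$, a contradiction for large $C_0$.
\end{proof}

\section{Local Estimates For The Two Models}\label{sec local}

We write $\int f$ for the mean of $f$ over the unit circle. In both models, every bounded real function $f$ satisfies
\begin{equation}\label{laplace}
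\E\exp\sum_jf(\zeta_j)\leq\exp\Big(N\int(\re^f-1)\Big),\qquad\Var\sum_jf(\zeta_j)\leq N\int f^2.
\end{equation}
In the Haar model, the first bound is the inequality $\det(1+T)\leq\re^{\tr T}$ for Hermitian $T\geq-1$, and the variance equals $\sum_n\min(|n|,N)|\hat f(n)|^2$; see \cite{Meckes}. The first bound yields the usual Chernoff and Bernstein inequalities. In both models, the joint density of the $\theta_j$ with respect to the uniform law is a trigonometric polynomial of degree less than $N$ in each variable, and its $k$-point marginals are at most $N^k(N-k)!/N!\leq\re^k$.

Let $\cE$ be the event that $N/2\leq S\leq2N$ and that every arc of length at least $N^{-1/2}$ contains at least half of its expected number of eigenvalues. Chernoff's inequality gives $\PP(\cE^c)\leq C\re^{-c\sqrt N}$.

For $z\in\D$ we set
\begin{equation*}
d=d(z):=1-|z|^2,\qquad\nu=\nu(z):=Nd,\qquad h_z(\xi):=\frac{z+\xi}{1+\bar z\xi}.
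\end{equation*}
The sets $Q(z,r):=h_z(\{|\xi|<r\})$ are the disks of the pseudo-hyperbolic metric. The function $d$ varies by a bounded factor on $Q(z,3/4)$. The part of a layer $\{h\leq d\leq2h\}$ lying over an arc of length $\ell$ is covered by $O(1+\ell/h)$ disks $Q(z,1/8)$ centered in it.

We parametrize the circle both by $\zeta=\re^{\ri\theta}$ and by $\re^{\ri\psi}=h_z^{-1}(\zeta)$, and we put
\begin{equation*}
P:=\frac{d\psi}{d\theta}=\frac{d}{|\zeta-z|^2}=\frac{|z+\re^{\ri\psi}|^2}{d},\qquad
\chi_{z,l}(\zeta):=\frac{\sqrt d}{\zeta-z}\,\re^{-\ri l\psi}=\frac{\bar z+\re^{-\ri\psi}}{\sqrt d}\,\re^{-\ri l\psi}.
\end{equation*}
Since $|\chi_{z,l}|^2=P$, the functions $\chi_{z,l}$, $l\geq0$, are orthonormal. They only involve negative powers of $\zeta$. Expanding a geometric series gives
\begin{equation}\label{expansion}
\sqrt{d/N}\,G(h_z(\xi))=(z+\xi)\sum_{l\geq0}X_l\xi^l,\qquad X_l=X_l(z):=\frac1{\sqrt N}\sum_jE_j\chi_{z,l}(\zeta_j).
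\end{equation}
The Taylor coefficients of \eqref{expansion} are $\gamma_0=zX_0$ and $\gamma_l=X_{l-1}+zX_l$. Let $\psi_j,P_j$ be the values of $\psi,P$ at $\zeta_j$, and let $\omega_j:=E_jP_j/N$. Then
\begin{equation}\label{moments}
\sum_j\omega_j=\frac SN+\frac{2\Re\gamma_0}{\sqrt\nu},\qquad\sum_j\omega_j\re^{-\ri l\psi_j}=\frac{\gamma_l}{\sqrt\nu}\quad(l\geq1).
\end{equation}
Finally, for $\alpha\in\C^m$ let $T_\alpha:=\sqrt d\,\Re\sum_{l<m}\alpha_l\chi_{z,l}$, so that
\begin{equation}\label{Talpha}
\Re\sum_{l<m}\alpha_lX_l=\nu^{-1/2}\sum_jE_jT_\alpha(\psi_j).
\end{equation}
The function $T_\alpha$ belongs to the space $\mathcal P$ of real trigonometric polynomials in $\psi$ of degree at most $m$, which we equip with the $L^2(d\psi)$ norm. Its coefficient of $\re^{-\ri(l+1)\psi}$ is $(\alpha_l+\bar z\alpha_{l+1})/2$, with $\alpha_m=0$. Hence $c|\alpha|\leq\|T_\alpha\|\leq C|\alpha|$ uniformly in $z$. By counting dimensions, the $T_\alpha$ fill the kernel of the linear form $\mathfrak m(T):=\frac1{2\pi}\int_0^{2\pi}T\,d\theta$ on $\mathcal P$.

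\begin{rmk}
We use Bulinskaya's lemma \cite[Proposition 6.11]{AW} in the following form. If $f$ is a random analytic function and $(f(z),f'(z))$ has a density that is bounded locally uniformly in $z$, then almost surely no critical value of $f$ lies on a given circle. This applies to $\Phi$, and to $\phi$ away from the origin. Given the eigenvalues, it also applies to $G/S$ away from the origin. Indeed $(G(z),G'(z))/S$ is an affine image of a uniform point of the simplex, of full rank because a nonzero $T_\alpha$ with $m=2$ cannot take the same value five times. So almost surely no $t_j$ has modulus $\tau$.
\end{rmk}

\begin{lemma}\label{upper}
For all $z\in\D$ and $y>0$, we have $\PP\big(\cE,\ \sup_{Q(z,1/2)}|B|>y\big)\leq C\re^{-c\nu y^2}$.
\end{lemma}

\begin{proof}
We may assume $y\leq1$. If $\int f=0$ and $|f|\leq1/2$, then \eqref{laplace} gives
\begin{equation*}
\E\exp\sum_jE_jf(\zeta_j)=\E\prod_j\frac1{1-f(\zeta_j)}\leq\exp\Big(2N\int f^2\Big).
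\end{equation*}
The function $z/(\zeta-z)$ is bounded by $2/d$ and has mean square at most $1/d$. Taking $f=\frac{yd}{32}\Re\frac{\ri^kz}{\zeta-z}$, we find $\PP(\Re(\ri^kG(z))>Ny/8)\leq\re^{-\nu y^2/512}$ for $k=0,\ldots,3$. With \eqref{BG}, this shows that $\E[\re^{c\nu|B(z)|^2};\cE]\leq C$ for every $z$. For fixed $\nu$ the function $\re^{c\nu|B|^2}$ is subharmonic, so its supremum on $Q(z,1/2)$ is at most a constant times its mean on $Q(z,3/4)$. After decreasing $c$, Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{clt}
Fix $k$ and $m$. Let $z_1,\ldots,z_k$ depend on $N$, with $\nu(z_i)\to\infty$, and assume that the Gram matrix of $(\chi_{z_i,l})_{i\leq k,\,l<m}$ converges to $\Gamma$. Let $X=(X_l(z_i))_{i\leq k,\,l<m}$ and let $\mu$ be its mean given the eigenvalues. Then the conditional law of $X-\mu$ converges in probability to $\mathcal N_\C(0,\Gamma)$, and $\mu$ converges in law to $\mathcal N_\C(0,(\sigma^2-1)\Gamma)$. Consequently $X$ converges in law to $\mathcal N_\C(0,\sigma^2\Gamma)$.
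\end{lemma}

\begin{proof}
Let $f$ be the real part of a fixed linear combination of the $\chi_{z_i,l}$. These functions and their pairwise products have mean zero, so $\int f=0$ and $\int f^2$ converges to the variance prescribed by $\mathcal N_\C(0,\Gamma)$. Also $\|f\|_\infty=o(\sqrt N)$, so \eqref{laplace} shows that $N^{-1}\sum_jf(\zeta_j)^2-\int f^2\to0$ in probability. Lindeberg's theorem now applies conditionally to $N^{-1/2}\sum_j(E_j-1)f(\zeta_j)$. In the i.i.d.\ model it also applies to $N^{-1/2}\sum_jf(\zeta_j)$. In the Haar model the latter sum has variance at most $\|f\|_2\|\partial_\theta f\|_2/N$, which tends to zero because $|\partial_\theta\chi_{z,l}|\leq C|\chi_{z,l}|/d$.
\end{proof}

We have $S/N\to1$ and
\begin{equation}\label{cov}
\int\frac z{\zeta-z}\,\overline{\Big(\frac{z'}{\zeta-z'}\Big)}=\frac{z\overline{z'}}{1-z\overline{z'}}.
\end{equation}
At fixed points, the last two lemmas therefore give back the convergence established in \cite{ForIps,Fares}:
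\begin{equation}\label{global}
\sqrt NB\ \text{ and }\ G/\sqrt N\ \text{ converge in law to }\sigma\phi,\text{ locally uniformly in }\D.
\end{equation}
Recall that the zeros of $\phi$ are almost surely simple \cite{GAF}.

The key estimate is an anti-concentration bound, valid at every distance from the circle. Its proof closes this section.

\begin{lemma}\label{density}
Fix $m\geq1$ and $q>0$, and let $|z|\geq1/2$. Consider the measure $\PP\big(\cE,\ (X_0,\ldots,X_{m-1})\in\cdot\,\big)$ on $\C^m$.
\begin{enumerate}[label=\roman*)]
\item If $\nu\geq1$, it has a density bounded by $C(1+|x|)^{-q}$.
\item If $\nu\leq1$, it has a density bounded by $C$ on the ball $|x|\leq c\sqrt\nu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{count}
For $|z|\geq1/2$, the number $n(z)$ of zeros of $B$ in $Q(z,1/8)$ satisfies $\PP(\cE,\ n(z)>k)\leq C\re^{-ck}$.
\end{lemma}

\begin{proof}
Let $f=\max(1,\nu)^{1/2}B$. Jensen's formula gives $4^{n(z)}|f(z)|\leq\sup_{Q(z,1/2)}|f|$. So $n(z)>k$ forces either $\sup_{Q(z,1/2)}|f|>2^k$ or $|f(z)|<2^{-k}$. The first event is impossible if $\nu\leq1$, and is controlled by Lemma \ref{upper} otherwise. On $\cE$, the second one implies $|X_0|\leq C2^{-k}\min(1,\nu)^{1/2}$ by \eqref{BG}, and Lemma \ref{density} applies for large $k$.
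\end{proof}

Let us call a component of $\{|B|<\tau\}$ \textit{$m$-large} if it contains at least $m$ zeros, or if it is not contained in any disk $Q(z,1/4)$. In particular, the component of the origin is $m$-large as soon as it meets $\{|z|\geq1/2\}$.

\begin{proposition}\label{large}
For every $m\geq3$ there are $\tau_0,C>0$ such that, for $\tau\leq\tau_0$ and $|z|\geq3/4$,
\begin{equation*}
\PP\big(\cE,\ Q(z,1/8)\text{ meets an $m$-large component}\big)\leq C(\nu\tau^2)^{m/2}.
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $s:=\tau\sqrt\nu$ is small. Define $\eps>0$ by $(1+\eps)(m-1+2/m)=m$. By Lemma \ref{upper}, discarding an event of probability $C\exp(-cs^{-2\eps})$, we have $|B|\leq K:=\min(1,s^{-\eps}\nu^{-1/2})$ on $Q(z,1/2)$. The radius
\begin{equation*}
r:=(\tau/K)^{1/m}=\max(\tau,s^{1+\eps})^{1/m}
\end{equation*}
is small. Suppose that $z'\in Q(z,1/8)$ lies in an $m$-large component. The second alternative of Lemma \ref{flat} is impossible for $B\circ h_{z'}$, so $|B|\leq C\tau$ on $Q(z',r)$.

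Fix an $(r/2)$-net of $Q(z,1/8)$ with $O(r^{-2})$ points. By \eqref{BG}, one of its points $z''$ satisfies $|G|\leq CN\tau$ on $Q(z'',r/2)$. Cauchy's inequalities in \eqref{expansion} then give
\begin{equation*}
|X_l(z'')|\leq Csr^{-l},\qquad0\leq l<m.
\end{equation*}
Since $\tau\leq r^m$, these bounds are at most $Cr\sqrt\nu$, so Lemma \ref{density} can be used whatever the value of $\nu(z'')$. The probability that such a $z''$ exists is at most
\begin{equation*}
Cr^{-2}\prod_{l<m}(sr^{-l})^2=Cs^{2m}r^{-m(m-1)-2}\leq Cs^m.\qedhere
\end{equation*}
\end{proof}

It remains to prove Lemma \ref{density}. The law of $(E_j)$ is log-concave, and by Pr\'ekopa's theorem so are its linear images. We need two facts about log-concave densities on $\R^n$.
\begin{enumerate}[label=(L\arabic*)]
\item Such a density, with mean $\mu$ and covariance $\Sigma$, is bounded at $x$ by
\[C_n(\det\Sigma)^{-1/2}\exp\big(-c_n|\Sigma^{-1/2}(x-\mu)|\big);\]
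see \cite{KimSam}.
\item If a sequence of such densities converges in law to a nondegenerate Gaussian, then it converges uniformly \cite[Proposition 2]{CulSam}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{density}, part i)]
For $d\leq\ell\leq1$, cut the arc of length $\ell$ centered at $z/|z|$ into $4m+1$ equal pieces. Call $\ell$ good if each piece holds at least half of its expected number of eigenvalues. Let $\ell_*$ be the smallest good length of the form $2^kd$. It exists on $\cE$, and we work on the event that it exists, which only depends on the eigenvalues. By \eqref{laplace}, the length $2^kd$ fails to be good with probability at most $C\exp(-c2^k\nu)$. So all moments of $\ell_*/d$ are bounded.

On the concentric arc of length $2\ell_*$ we have $P\geq cd/\ell_*^2$. The $2m+1$ pieces of odd rank are thus separated by at least $cd/\ell_*$ in the variable $\psi$. Apply Lagrange interpolation at the minimum points of $|T_\alpha|$ on these pieces. It shows that $|T_\alpha|\geq c(d/\ell_*)^{2m}|\alpha|$ throughout one of them. By \eqref{Talpha}, the covariance $\Sigma$ of $X=(X_0,\ldots,X_{m-1})$ given the eigenvalues satisfies $\Sigma\geq c(d/\ell_*)^{4m}$.

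Let $\mu$ be the conditional mean. By (L1), the conditional density of $X$ is at most
\begin{equation*}
C(\ell_*/d)^{4m^2}\big(1+|\mu|+\sqrt{\tr\Sigma}\big)^q(1+|x|)^{-q}.
\end{equation*}
Here $\mu_l=N^{-1/2}\sum_j\chi_{z,l}(\zeta_j)$ and $\tr\Sigma=\frac mN\sum_jP_j$. Since $P/N\leq4/\nu\leq4$, both have bounded exponential moments by \eqref{laplace}. Taking the expectation finishes the proof.
\end{proof}

For $\nu\leq1$ the weights alone do not provide enough randomness, and we also move the eigenvalues.

\begin{proof}[Proof of Lemma \ref{density}, part ii)]
By rotation we may take $z>0$ and $\theta_j\in(-\pi,\pi]$.

\textit{Step 1: selecting $m$ eigenvalues.} Suppose that $\cE$ holds and that $|X|\leq c\sqrt\nu$ with $c$ small. By \eqref{moments}, the $m\times m$ Toeplitz matrix with entries $\sum_j\omega_j\re^{-\ri(l-l')\psi_j}$ has diagonal entries in $[1/3,3]$ and small off-diagonal entries. In particular $\omega_j\leq3$ for all $j$, and the Cauchy--Binet formula gives
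\begin{equation*}
\sum_{|I|=m}W_I\geq c,\qquad W_I:=\cV_I^2\prod_{i\in I}\omega_i,\qquad\cV_I:=\prod_{i,j\in I,\ i<j}|\re^{\ri\psi_i}-\re^{\ri\psi_j}|.
\end{equation*}
The sum is at most $C\max_IW_I^{1/3}\big(\sum_j\omega_j^{2/3}\big)^m$. Hence, for some $I$,
\begin{equation}\label{heavy}
W_I\geq\frac cY\quad\text{and}\quad\max_{i\in I}\omega_i\leq3,\qquad\text{where }Y:=\Big(1+\sum_{j\notin I}\min(\omega_j,1)^{2/3}\Big)^{3m}.
\end{equation}
At the cost of a factor $N^m$ we take $I=\{1,\ldots,m\}$. We freeze the variables of index $j>m$, which freezes $Y$, and study the map $(E_i,\theta_i)_{i\leq m}\mapsto X$.

\textit{Step 2: multiplicity and Jacobian.} Let $T_*:=\prod_{i\leq m}|\re^{\ri\psi}-\re^{\ri\psi_i}|^2\in\mathcal P$. By \eqref{Talpha}, two preimages of the same point give measures $\lambda=\sum_{i\leq m}E_i\delta_{\psi_i}$ and $\lambda'$ such that $\lambda-\lambda'=b\,\mathfrak m$ on $\mathcal P$, say with $b\geq0$. Testing against $T_*$ shows that $b=0$ and that $\lambda'$ is carried by the atoms of $\lambda$, whence $\lambda=\lambda'$. So the map is at most $m!$-to-one.

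Consider the evaluation map $\mathrm{ev}:T\mapsto(T(\psi_i),T'(\psi_i))_{i\leq m}$ on $\mathcal P$, whose kernel is spanned by $T_*$. In the basis $(\re^{\ri l\psi})_{|l|\leq m}$, one of its maximal minors is a confluent Vandermonde determinant of modulus $\cV_I^4$. Its determinant on $T_*^\perp$ is therefore at least $c\cV_I^4$ in modulus. On the hyperplane $\ker\mathfrak m$ this is multiplied by the cosine of the angle between the two hyperplanes, which is at least $c\,\mathfrak m(T_*)$. Now $T_*$ is the boundary value of the subharmonic function $\prod_i|h_z^{-1}-\re^{\ri\psi_i}|^2$, so
\begin{equation*}
\mathfrak m(T_*)\geq\prod_{i\leq m}|z+\re^{\ri\psi_i}|^2=d^m\prod_{i\leq m}P_i.
\end{equation*}
By \eqref{Talpha}, the Jacobian of our map is thus at least
\begin{equation*}
c\,\nu^{-m}\Big(\prod_{i\leq m}E_iP_i\Big)\cV_I^4\,d^m\prod_{i\leq m}P_i=\frac{cN^mW_I^2}{\prod_{i\leq m}E_i}.
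\end{equation*}

\textit{Step 3: integration.} Let $\Lambda(\theta):=(1+N|\theta|)^{-2}$, where $|\theta|$ is the distance to $2\pi\mathbb Z$. Under \eqref{heavy} we have $\omega_i\geq c/Y$ for $i\leq m$. As $P_i/N\leq C(N\theta_i)^{-2}$, this gives
\begin{equation*}
E_i\re^{-E_i}\leq\min(1,1/E_i)\leq CY\Lambda(\theta_i).
\end{equation*}
Let $p$ be the joint density of the $\theta_j$. By Step 2 and the change of variables formula, the density of the lemma is at most a constant times the mean of
\begin{equation*}
Y^{m+2}\sup_{\theta_1,\ldots,\theta_m}\Big(p(\theta_1,\ldots,\theta_N)\prod_{i\leq m}\Lambda(\theta_i)\Big)
\end{equation*}
over uniform $\theta_j$ and exponential $E_j$, $j>m$. In each variable, $p$ is reproduced by the de la Vall\'ee Poussin kernel of order $N$, which is bounded in modulus by $CN\Lambda$. Since $\Lambda(\theta)\Lambda(\theta-\theta')\leq\Lambda(\theta')$, the supremum is at most $CN^m$ times the mean over $\theta_1,\ldots,\theta_m$. We are left with the bound
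\begin{equation*}
C\,\E\Big[Y^{m+2}\prod_{i\leq m}N\Lambda(\theta_i)\Big].
\end{equation*}
Expand the power of $Y$. For a uniform angle, $N\Lambda$ has bounded mean, and $\min(\omega_j,1)^{2/3}$ and all its powers have mean at most $CN^{-2/3}\int P^{2/3}\leq CN^{-2/3}d^{1/3}\leq C/N$. As the marginals of $p$ are bounded, each of the $O(N^k)$ terms involving $k$ distinct indices $j>m$ is $O(N^{-k})$. The expectation is therefore bounded.
\end{proof}

\section{The First Exceptional Points}\label{sec poisson}

We count the small critical values of $G$, which has the advantage of being linear in the weights.

\begin{proposition}\label{kacrice}
Let $\cA\subset\C$ be a bounded Borel set of area $|\cA|>0$, and let $c(N\log N)^{-1/2}\leq\tau\leq CN^{-1/2}$. Let $Z$ be the number of critical points $z\in\D$ of $G$ with $G(z)\in N\tau\cA$, and set
\begin{equation*}
\lambda_N:=\frac{4|\cA|}{\pi\sigma^2}\,\tau^2N\log N.
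\end{equation*}
If $\lambda_N\to\lambda<\infty$, then $Z$ converges to a Poisson variable of mean $\lambda$. If $\lambda_N\to\infty$, then $Z/\lambda_N\to1$ in probability.
\end{proposition}

\begin{proof}
By \eqref{expansion},
\begin{equation}\label{derivatives}
G(z)=\sqrt Nd^{-1/2}\gamma_0,\qquad G'(z)=\sqrt Nd^{-3/2}\gamma_1,\qquad G''(z)=2\sqrt Nd^{-5/2}(\gamma_2+\bar z\gamma_1).
\end{equation}
So $Z$ counts the points where $\gamma_1=0$ and $\gamma_0\in s\cA$, with $s=\tau\sqrt\nu$. Fix $\eps\in(0,1/2)$ and let $\cR:=\{N^{-1+\eps}\leq d\leq N^{-\eps}\}$. Let $Z'$ count those points that lie in $\cR$ and satisfy $|\gamma_2|\geq1/\log N$.

\textit{Step 1: reduction to $Z'$.} By \eqref{global}, the contribution of $\{|z|\leq1/2\}$ to $Z$ is tight. It vanishes w.h.p.\ when $\sqrt N\tau\to0$, because the zeros of $\phi$ are simple.

The number of zeros of $G'$ in an open set $O$ is at most
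\begin{equation*}
\liminf_{\delta\to0}\frac1{\pi\delta^2}\int_O\mathbf 1_{|G'|<\delta}\,|G''|^2\,d^2z.
\end{equation*}
We apply this to the part of $\{|G|<CN\tau\}$ lying in a relatively compact annulus in $\{1/2<|z|<1\}$, and use Fatou's lemma and \eqref{derivatives}. For $\nu\geq1$ we invoke Lemma \ref{density} with $m=3$. For $\nu\leq1$ we invoke it with $m=2$, together with the bound $|\gamma_2|\leq3\sqrt\nu$ from \eqref{moments}. It follows that, on $\cE$, the points counted by $Z$ have intensity at most
\begin{equation*}
Cs^2d^{-2}\min(1,\nu)=CN\tau^2\min(1,\nu)/d.
\end{equation*}
In $\cR$, the condition $|\gamma_2|<1/\log N$ multiplies this bound by $(\log N)^{-4}$. On $\cE$, the contribution of $\{|z|>1/2\}$ to $Z-Z'$ thus has expectation at most $(C\eps+o(1))\lambda_N$, with $C$ independent of $\eps$. It is now enough to prove that, for every $k\geq1$,
\begin{equation}\label{factorial}
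\E\big[Z'(Z'-1)\cdots(Z'-k+1)\big]=(1+o(1))\big((1-2\eps)\lambda_N\big)^k.
\end{equation}
Indeed the proposition then follows from the method of moments, or from Chebyshev's inequality, by letting $\eps\to0$.

\textit{Step 2: two negligible events.} As $Z'\leq N$, we may ignore in \eqref{factorial} any event whose probability decays faster than every power of $N$. By Lemma \ref{upper} and \eqref{BG}, outside such an event the series $\sum_l\gamma_l\xi^l$ is $O(\log N)$ for all $z\in\cR$ and $|\xi|<1/2$. At a point counted by $Z'$, its derivative is then $2\gamma_2\xi+O(|\xi|^2\log N)$ for $|\xi|\leq1/4$. So we only need to count $k$-tuples whose mutual pseudo-hyperbolic distances $\rho_{ij}$ are at least $(\log N)^{-3}$. We call them separated.

Next, let $\cE'$ be the event that $|N^{-1}\sum_jf(\zeta_j)-\int f|\leq N^{-\eps/4}$ for all $f$ of the form $\chi_{z,l}\chi_{z',l'}$ or $\chi_{z,l}\overline{\chi_{z',l'}}$, with $z,z'\in\cR$ and $l,l'\leq2$. Both $\|f\|_\infty$ and $\int|f|^2$ are $O(N^{1-\eps})$. Bernstein's inequality and a net of polynomial size give $\PP(\cE'^c)\leq C\exp(-cN^{\eps/2})$.

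\textit{Step 3: the Kac--Rice formula.} For a separated tuple, the Gram matrix of $(\chi_{z_i,l})_{i\leq k,\,l\leq2}$ has trace $3k$. By the confluent form of Cauchy's determinant, its determinant is $\prod_{i<j}\rho_{ij}^{18}$. On $\cE'$, the conditional covariance of $X=(X_l(z_i))_{i\leq k,\,l\leq2}$ therefore lies between $(\log N)^{-C}$ and $C$.

Given the eigenvalues, $G$ depends linearly on $(E_j)$. The coarea formula on the manifold of pairs $((E_j),(z_i))$ with $G'(z_1)=\cdots=G'(z_k)=0$ yields the Kac--Rice formula. By \eqref{derivatives}, it says that the expected number of separated tuples on $\cE'$ is the integral over such tuples of
\begin{equation}\label{KR}
\prod_i\frac1{d_i^2}\int_{x_i\in s_i\cA,\ |y_i|\geq1/\log N}\E\big[g(x_1,0,y_1,\ldots,x_k,0,y_k);\cE'\big]\prod_i4|y_i|^2\,d^2x_i\,d^2y_i.
\end{equation}
Here $d_i,s_i$ are the values of $d,s$ at $z_i$, and $g$ is the log-concave conditional density of $(\gamma_0,\gamma_1,\gamma_2)(z_i)$, $i\leq k$. The conditional mean $\mu$ of $X$ has bounded moments. By (L1), the quantity \eqref{KR} is at most $(\log N)^C\prod_iN\tau^2/d_i$. The tuples in which two arguments differ by less than $N^{-\eps/2}$ thus contribute $o(1)$.

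Along any sequence of the remaining tuples, the Poisson kernels of the $z_i$ concentrate on disjoint arcs, so the Gram matrix tends to the identity. By Lemma \ref{clt} and (L2), the conditional density of $X-\mu$ converges uniformly, in probability, to the standard Gaussian density. By (L1) it is bounded by $C\re^{-c|x|}$ on $\cE'$. After averaging over the eigenvalues, the density of $X$ on $\cE'$ converges locally uniformly to that of $\mathcal N_\C(0,\sigma^2I)$, and it is $O((1+|x|)^{-q})$ for every $q$. Since $s_i\to0$ and $|z_i|\to1$, the quantity \eqref{KR} is equivalent, uniformly over these tuples, to
\begin{equation*}
\prod_i\frac{s_i^2|\cA|}{d_i^2}\cdot\frac{4\sigma^2}{(\pi\sigma^2)^2}=\prod_i\frac{4|\cA|N\tau^2}{\pi^2\sigma^2d_i}.
\end{equation*}
The integral of $1/d$ over $\cR$ is $\pi(1-2\eps)\log N$, which proves \eqref{factorial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm poisson}]
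Take $\tau=\frac\sigma2(N\log N)^{-1/2}$ in Proposition \ref{kacrice}, so that $\lambda_N=|\cA|/\pi$. The number of critical values of $G/(N\tau)$ in each bounded Borel set has the required Poisson limit. As the limiting process is simple, this implies convergence of the point processes \cite[Chapter 4]{Kal}. Since $S/N\to1$, the ratio of $B$ to $G/N$ tends to $1$ in probability, uniformly on the set where either is $O(N^{-1/2})$. So the $t_j/\tau$ have the same limit. The second assertion follows from \eqref{RH}.
\end{proof}

\section{The Cycles At The Critical Scale}\label{sec critical}

The convergence \eqref{global} only sees compact subsets of $\D$. Proposition \ref{large} shows that the rest of the disk only contributes fixed points and transpositions.

\begin{proof}[Proof of Theorem \ref{thm critical}]
Here $N\tau^2$ is bounded. Summing Proposition \ref{large} over the dyadic layers $d\asymp h$ gives, for small $\delta$,
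\begin{equation}\label{nolarge}
\PP\big(\text{a $3$-large component meets }\{d<\delta\}\big)\leq\PP(\cE^c)+C\sum_{h\leq\delta}h^{-1}h^{3/2}\leq o(1)+C\sqrt\delta.
\end{equation}
We realize the convergence $\sqrt NB\to\sigma\phi$ almost surely, by Skorokhod's representation.

Let $a=0$. For large $N$, every component meeting the compact set $\{d\geq\delta\}$ lies in a small disk about a zero of $\phi$. As this zero is simple, the component contains a single zero of $B$. Together with \eqref{nolarge} and Lemma \ref{dictionary}, this proves i).

Let $a>0$, so that $B/\tau\to f:=\sigma\phi/a$. Almost surely $f$ has no critical value of modulus $1$. Suppose that a $3$-large component of $\{|f|<1\}$ meets $\{d<\delta\}$. Both properties are witnessed by a compact connected subset, so the same holds for some component of $\{|B|<\tau\}$ for all large $N$. By \eqref{nolarge} and Fatou's lemma, this has probability at most $C\sqrt\delta$. Almost surely, therefore, all $3$-large components of $\{|f|<1\}$ lie in one compact subset of $\D$. The other components are relatively compact by definition. A compact set meets the closures of only finitely many components, so the first assertion of ii) follows.

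Apply Lemma \ref{stability} to the finitely many components of $\{|f|<1\}$ whose closure meets $\{d\geq\delta\}$. Outside the neighborhoods it provides, $|f|$ is bounded below on $\{d\geq\delta\}$ by a constant larger than $1$. For large $N$, every component of $\{|B|<\tau\}$ meeting $\{d\geq\delta\}$ is thus one of those given by the lemma. With probability at least $1-C\sqrt\delta-o(1)$, the components with three or more zeros are then in bijection for the two functions, with equal numbers of zeros. The same goes for the component of the origin. Letting $\delta\to0$ proves the joint convergence.

Finally, by \eqref{RH}, the number of cycles of length two differs from $\#\{j:|t_j|<\tau\}$ by a tight random variable. Apply Proposition \ref{kacrice} to centered disks of radii slightly smaller and slightly larger than $1$. It shows that the latter number is $(4a^2/\sigma^2+o(1))\log N$ in probability.
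\end{proof}

\section{Emergence Of The Giant Cycle}\label{sec giant}

From now on, either $\tau\to0$ with $N\tau^2\to\infty$, or $\tau$ is fixed. In \eqref{rescaled} we take
\begin{equation*}
\eta:=\frac{\sigma^2}{N\tau^2}\xrightarrow[N\to\infty]{}0.
\end{equation*}
The law of $\Phi_x$ does not depend on $x$. A point $w$ of height $y=\Im w\leq1/\eta$ corresponds to a point of $\D$ where $\nu\tau^2\asymp y$. We write rectangles of $\HH$ as products of intervals, and we call a component of $\{|\Phi_x|<1\}$ $m$-large if the corresponding component in $\D$ is.

Let $\cG(x,H)$ be the event \eqref{good}. Apply Lemma \ref{upper} to the $O(1+H/y)$ disks needed at each dyadic height $y\leq1/\eta$, and to $Q(0,1/2)$, which covers the greater heights. For $1\leq H\leq1/\eta$ we obtain
\begin{equation}\label{goodprob}
\PP\big(\cE\setminus\cG(x,H)\big)\leq C\sum_{y\text{ dyadic}}\Big(1+\frac Hy\Big)\re^{-c\max(H^2/y,\,y)}+C\re^{-c/\eta}\leq C\re^{-cH}.
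\end{equation}

\begin{lemma}\label{local limit}
In each of the two regimes there is a nonconstant random analytic function $\Psi$ on $\HH$, invariant in law under real translations and almost surely without critical values of modulus $1$, such that the following holds.
\begin{enumerate}[label=\roman*)]
\item For $x\neq x'$ modulo $2\pi$, the pair $(\Phi_x,\Phi_{x'})$ converges in law, locally uniformly, to two independent copies of $\Psi$.
\item For each $K$, the probability that a $3$-large component of $\{|\Phi_x|<1\}$ meets $[-K,K]\times(0,\delta)$ tends to $0$ as $N\to\infty$ and then $\delta\to0$.
\item In the same limit, the expectation on $\cE$ of the number of zeros of $\Phi_x$ in $[0,1)\times(0,\delta)$ that belong to $3$-large components tends to $0$.
\end{enumerate}
When $\tau\to0$, $\Psi$ is the Gaussian function $\Phi$.
\end{lemma}

\begin{proof}
Suppose first that $\tau\to0$. Tightness comes from Lemma \ref{upper}, and the finite-dimensional laws from Lemma \ref{clt}. Indeed, multiplied by $\sigma^2N/(N\tau)^2=\eta$, the right side of \eqref{cov} tends to $\ri/(w-\overline{w'})$ for two points of the same window, and to $0$ for points of different windows. By Proposition \ref{large}, the probability in ii) is at most $o(1)+C(1+K)\sum_{y\leq\delta}y^{-1}y^{3/2}$, the sum being over dyadic heights. By H\"older's inequality and Lemma \ref{count}, the expectation in iii) is at most $C\sum_{y\leq\delta}y^{-1}y^{5/4}$.

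Now let $\tau$ be fixed. We use a truncation argument of the kind developed in \cite{AizWar}. Let $u_j=(\theta_j-x)/\eta\in(-\pi/\eta,\pi/\eta]$. Then
\begin{equation*}
\tau\Phi_x=\frac{F_N-S/N}{F_N+S/N},\qquad F_N(w):=-\frac{\ri}{N}\sum_jE_j\cot\frac{\eta(u_j-w)}2.
\end{equation*}
The points $u_j$ converge to a sine process in the Haar model and to a Poisson process in the i.i.d.\ model, of intensity $N\eta/(2\pi)$. The limits at $x$ and $x'$ are independent. In the Haar model this is because the correlation kernel is $O(1)$ between the two windows and of order $N$ within each.

For $w$ in a compact subset of $\C$, the part of $F_N$ coming from $|u_j|>R$ has mean $O(1/R)$, since the cotangent is odd, and variance $O(1/R)$ by \eqref{laplace}. Being analytic, it is uniformly small on compact sets, in probability, for large $R$. Hence $F_N$ converges in law, locally uniformly on $\C$ for the spherical metric, to
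\begin{equation}\label{Flimit}
F(w)=-\frac{2\ri\tau^2}{\sigma^2}\lim_{R\to\infty}\sum_{|u_j|\leq R}\frac{E_j}{u_j-w}.
\end{equation}
Here the $u_j$ are the points of the limiting process and the limit is in $L^2$. This proves i) with $\Psi=\tau^{-1}(F-1)/(F+1)$.

Condition on everything except four weights. Then $(F(w),F'(w))$ is an invertible affine function of these weights. Indeed, for $(\alpha,\beta)\neq0$, the function $u\mapsto\Re\big(\alpha(u-w)^{-1}+\beta(u-w)^{-2}\big)$ has at most three real zeros. Bulinskaya's lemma therefore excludes critical values of $\Psi$ of modulus $1$.

The convergence $\Phi_x\to\Psi$ is locally uniform up to the real axis, where $|\Psi|=1/\tau>1$. So ii) holds for all components, large or not. By Lemma \ref{dictionary} iii), the number of zeros in $[0,1)\times(0,1)$ is bounded in $L^2$, and iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

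Define the free zeros of $\Psi$ as for $\Phi$, and let $\kappa_\Psi$ be the corresponding constant \eqref{kappa}.

\begin{proposition}\label{lln}
The constant $\kappa_\Psi$ is finite, and $\eta L_N(\tau)\to\kappa_\Psi$ in probability.
\end{proposition}

\begin{proof}
Let $R=[0,1)\times[\delta,H)$. If $\delta<1<H$ avoid a countable set, then almost surely $\Psi$ has no zero on $\partial R$. Let $Z_N(x)$ be the number of zeros of $\Phi_x$ in $R$ that belong to the unbounded component, and let $Z$ be the number of free zeros of $\Psi$ in $R$. Realize the convergence in Lemma \ref{local limit} i) almost surely. We claim that $Z_N(x)\to Z$ in probability.

If a zero of $\Psi$ in $R$ is not free, Lemma \ref{stability} shows that the nearby zeros of $\Phi_x$ eventually lie in a bounded component. If it is free, take $K>H$ and $\delta'$ much smaller than $\delta$. Some compact path in $\{|\Psi|<1\}$ joins the zero to the complement of $[-C_0K,C_0K]\times[\delta',K]$. For large $N$, this path and the nearby zeros of $\Phi_x$ lie in one component of $\{|\Phi_x|<1\}$. Suppose that this component is bounded and that $\cG(x,K)$ holds. By Lemma \ref{confinement} it meets $[-C_0K,C_0K]\times(0,\delta')$. It is $3$-large, because it contains points whose heights have ratio at least $\delta/\delta'$. By \eqref{goodprob} and Lemma \ref{local limit} ii), we get
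\begin{equation*}
\limsup_{N\to\infty}\PP(Z_N(x)\neq Z)\leq C\re^{-cK}.
\end{equation*}
As $K$ is arbitrary, the claim follows.

For $x\neq x'$, the pair $(Z_N(x),Z_N(x'))$ thus converges in law to two independent copies of $Z$. By Lemma \ref{count}, $Z_N(x)\mathbf 1_\cE$ is bounded in $L^4$, uniformly in $x$ and $N$. Computing the first two moments by dominated convergence, we obtain
\begin{equation*}
\int_0^{2\pi}Z_N(x)\,dx\xrightarrow[N\to\infty]{\PP}2\pi\,\E Z.
\end{equation*}
The integral is $\eta$ times the number of zeros of $B$ in the component of the origin whose height lies in $[\delta,H)$.

It remains to bound the number of other zeros in this component, multiplied by $\eta$. Those with $|z|\leq1/2$ contribute $o(1)$ in probability, by \eqref{global}. The remaining ones of height at least $H$ contribute at most $C/H$ in expectation on $\cE$, by Lemma \ref{count}. Those of height less than $\delta$ are covered by Lemma \ref{local limit} iii). The last two bounds also show that $\E Z=\lim_N\E[Z_N(x);\cE]$ stays bounded as $\delta\to0$ and $H\to\infty$. So $2\pi\,\E Z$ increases to the finite limit $\kappa_\Psi$, and the proposition follows.
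\end{proof}

All the ingredients of the main result are now in place.

\begin{proof}[Proof of Theorem \ref{thm giant}]
Proposition \ref{lln} shows that $\kappa<\infty$ and gives both laws of large numbers, with $\vartheta(\tau)=\kappa_\Psi\tau^2/\sigma^2$ when $\tau$ is fixed.

\textit{Positivity of $\kappa$.} The function $\sqrt H\,\Phi(H\,\cdot)$ has the law of $\Phi$. So $\Phi$ has a zero in $(0,H)\times(H,2H)$ with a positive probability that does not depend on $H$. Passing to the limit in \eqref{goodprob} for the event $\cG(x,H/2)$, we see that $|\Phi|\leq1/2$ on $[0,H]\times[H,\infty)$ with probability at least $1-C\re^{-cH}$. For large $H$, both events occur together with positive probability, and the zero is then free. Translation invariance gives $\kappa>0$.

\textit{The function $\vartheta$.} Let $\tau_k\to0$. Choose an increasing sequence $N_k\geq k/\tau_k^2$ such that $|L_{N_k}(\tau_k)/N_k-\vartheta(\tau_k)|\leq\tau_k^2/k$ with probability at least $1-1/k$. Along this sequence, the law of large numbers of i) gives $\vartheta(\tau_k)/\tau_k^2\to\kappa/\sigma^2$. By Lemma \ref{dictionary}, $\vartheta$ is nondecreasing, so it is positive on $(0,1)$.

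To see that $\vartheta<1$, note that by Fatou's lemma $\Psi$ has on average at most $N\eta/(2\pi)$ zeros per unit of horizontal length. It thus suffices to find, with positive probability, a zero that is not free. In \eqref{Flimit}, condition on everything except the weight $E_1$ of the point $u_1$ closest to the origin. The rest of the sum is analytic near $u_1$ and purely imaginary at $u_1$. When $E_1$ is small enough, $|\Psi|>1$ on a fixed small semicircle about $u_1$. By Rouch\'e's theorem, the equation $F=1$ then has a solution inside this semicircle, and this zero of $\Psi$ is not free.

\textit{The other cycles.} Take $H=C_1\log(1/\eta)$ with $C_1$ large. By \eqref{goodprob}, w.h.p.\ $\cG(x,H)$ holds for every $x$ in a grid of mesh $\eta$. By Lemma \ref{confinement}, every bounded component then lies in a rectangle of width $2C_0H$ and height $H$ resting on the real axis.

If $\tau$ is fixed, such a rectangle lies over an arc of length $O(\log N/N)$. By \eqref{laplace}, w.h.p.\ all these arcs contain $O(\log N)$ eigenvalues of $U$. Lemma \ref{dictionary} iii) gives $L'_N(\tau)=O(\log N)$.

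If $\tau\to0$, fix $\eps>0$ and choose $m\geq3$ with $\eps(m/2-1)>1$. By Proposition \ref{large}, the probability that some $m$-large component reaches a height below $\eta^\eps$ is at most
\begin{equation*}
\PP(\cE^c)+C\eta^{-1}\eta^{\eps(m/2-1)}=o(1).
\end{equation*}
The heights between $\eta^\eps$ and $H$ are covered by $O(\eta^{-1-\eps})$ disks $Q(z,1/8)$, of which $O(H\eta^{-\eps})$ meet a given rectangle. By Lemma \ref{count}, w.h.p.\ each of these disks contains $O(H)$ zeros. Therefore, w.h.p.,
\begin{equation*}
L'_N(\tau)\leq\max\big(m,\ C\eta^{-\eps}\log^2(1/\eta)\big).
\end{equation*}
Since $\eps$ is arbitrary and $1/\eta=N\tau^2/\sigma^2$, the proof is complete.
\end{proof}

\end{document}
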